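\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Eb}{\mathcal{E}_\beta}
\newcommand{\Lt}{\mathcal{L}_\tau}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hyp}{Hypothesis}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The price of mass conservation\\ in the sparse control of influence weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
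This paper studies the sparse control of influence weights in an opinion model with $N$ agents, as $N$ tends to infinity. The growth rates of the weights are subject to an $\ell^1$ budget $A$. We assume a positive, locally Lipschitz interaction function $a$, equal initial weights, and initial opinions sampled from a compactly supported distribution. Bringing the consensus within $o(1)$ of an interior point of the initial convex hull, other than the mean, takes a budget of order $N$ if the total mass is conserved, and of order $\ln N$ if it may vary. At both scales we identify the limit of the reachable set. At the logarithmic scale it is governed by a leader--follower system that gains one leader every $(\ln N)/A$ units of time. For a fixed budget and varying mass, the reachable set has size $1/N$, $(\ln N)/N$ or $N^{-a(0)/A}$ according as $A$ is below, at or above $a(0)$, and we find its limit shape in the last two cases. Under an asymmetry condition on the population, the steepest descent feedback fails for every budget $o(N)$.
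\end{abstract}

\section*{Introduction}

In classical models of opinion formation, such as those of DeGroot \cite{DG} and of Hegselmann and Krause \cite{HK}, each agent moves toward an average of the opinions of the others. A large group of comparable agents is then hard to sway, since each contributes little to the outcome. This is the mechanism behind the \emph{wisdom of crowds} of Golub and Jackson \cite{GJ}. Influence, however, changes with time. McQuade, Piccoli and Pouradier Duteil \cite{MPP} therefore gave each agent a \emph{weight of influence} with its own dynamics.

Pouradier Duteil and Piccoli \cite{PP} proposed to steer the consensus by acting on the growth rates of these weights. For a fixed number of agents and a strong enough control, they proved that the weighted barycenter can be brought close to any interior point of the initial convex hull, whether or not the total mass is required to stay constant. They also designed steepest descent feedbacks, using an $\ell^1$ bound to promote \emph{sparse} controls as in \cite{CFPT}. In their simulations with ten agents the mass-varying controls act faster, although the instantaneous rates of decrease in the two cases look alike.

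We ask what mass conservation costs a sparse controller when the population is large. We work with equal initial weights and a positive interaction function, and targets are to be reached up to an error that vanishes as the number $N$ of agents grows. The answer is that the cost is exponential. To move the consensus by a fixed amount, the $\ell^1$ budget must be of order $N$ with conservation, and only of order $\ln N$ without it. The reason is that weights evolve multiplicatively. Collecting a fixed amount of mass requires acting on a large part of the crowd, whereas creating it only requires multiplying one weight by $N$.

Our main results identify the limit of the reachable set at each of these two scales. With conservation, the controller pays only for removing weight from the crowd, and places the removed weight anywhere for free (Theorem~\ref{th:cons}). Without conservation, the weights of the crowd cannot be changed at all in the limit. Instead, leaders become available one at a time, at regular intervals, and their weights are then unconstrained (Theorem~\ref{th:var}). The limit set need not be convex, and its convex hull is exactly that of the \emph{uncontrolled} population at the time when the first leader appears. We also show that the steepest descent feedback of \cite{PP} can miss the logarithmic scale entirely.

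Below this scale, the displacement of the consensus tends to zero, and its order undergoes a transition when the budget crosses the value $a(0)$ of the interaction function at the origin. From the transition on, a single agent accounts for the displacement, and the rescaled reachable set converges to a star-shaped set built from the uncontrolled flow (Theorem~\ref{th:small}).

Large-population limits of the uncontrolled model are proved in \cite{AP,P}. A controlled transport equation with source is formulated in \cite{PP}, without a convergence result. Pogodaev and Staritsyn \cite{PS} prove a maximum principle for equations of this type with bounded growth rates. Control through the edge weights of a network is studied in \cite{NGW}. The closest precedent for our limit system is the sparse mean-field control of Fornasier, Piccoli and Rossi \cite{FPR}, see also \cite{SDL}, in which finitely many leaders are coupled with a continuum of followers. There the leaders are part of the model, and in \cite{AAMS} a degree of leadership is part of each agent's state. Here all agents start equal, and both the leaders and their schedule come out of the $\ell^1$ constraint. Our convergence proofs follow the usual pattern of compactness and recovery sequences, as in \cite{FLOS,FPR}.

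The last section gives both limit sets in closed form when the interaction function is constant.

\section{Control problems}

We consider the controlled system of \cite{PP}, with equal initial weights and initial total mass one. Writing $\phi(x)=a(\|x\|)x$ for $x\in\R^d$, it reads
\begin{equation}\label{eq:syst}
\begin{cases}
\displaystyle \dot x_i=\sum_{j=1}^N m_j\,\phi(x_j-x_i),\\
\dot m_i=m_iu_i,\\
x_i(0)=y_i,\quad m_i(0)=1/N.
\end{cases}
\end{equation}
The following hypotheses are in force throughout the paper.

\begin{hyp}\label{hyp:a}
The function $a:[0,\infty)\to(0,\infty)$ is locally Lipschitz. We set $\lambda:=a(0)$.
\end{hyp}

\begin{hyp}\label{hyp:mu}
The probability measure $\mu$ has compact support $S\subset\R^d$, of diameter $D_0>0$. The initial opinions $y_i=y_i^N$ lie in $S$, and $\mu_N:=\frac1N\sum_i\delta_{y_i}$ converges weakly to $\mu$.
\end{hyp}

The conditions on the $y_i$ hold almost surely for independent samples of $\mu$. We denote by $\by$ and $\by_N$ the means of $\mu$ and $\mu_N$, and by $a_-$ and $a_+$ the minimum and maximum of $a$ on $[0,D_0]$. Covering $S$ by finitely many small balls, we see that
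\begin{equation}\label{eq:balls}
\liminf_{N\to\infty}\ \inf_{z\in S}\mu_N(B(z,r))>0\qquad\text{for all }r>0.
\end{equation}

As in \cite{PP}, $U_1^A$ is the set of measurable controls with $\sum_i|u_i(t)|\le A$, and $U_M$ is the set of controls for which the total mass $|m|:=\sum_im_i$ stays constant. We call $A$ the \emph{budget}.

\begin{definition}
The reachable set $R_N(A)$ consists of the points $x^*$ for which some $u\in U_1^A$ gives $\lim_{t\to\infty}x_i(t)=x^*$ for all $i$. The set $R_N^M(A)$ is defined in the same way with $u\in U_1^A\cap U_M$.
\end{definition}

\begin{problem}\label{pr:main}
Find how the budget $A_N$ must grow for $R_N^M(A_N)$ and $R_N(A_N)$ not to shrink to a point as $N\to\infty$, and determine the limits of these sets.
\end{problem}

Sets converge in the Hausdorff distance. For uniformly bounded sets $R_N$, we prove $R_N\to R$ by checking two properties:
\begin{enumerate}
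\item[(a)] every subsequential limit of points of $R_N$ belongs to $R$;
\item[(b)] every $x\in R$ satisfies $\dist(x,R_N)\to0$.
\end{enumerate}
The points with $\dist(x,R_N)\to0$ form a closed set. Hence (b) may be proved by approximating $x$, and (a) and (b) together imply that $R$ is compact.

Let $\ell_i:=\ln(Nm_i)$, so that $\dot\ell_i=u_i$. For $u\in U_1^A$ we have
\begin{equation}\label{eq:budget}
\sum_{i=1}^N\ \sup_{\sigma\le t}|\ell_i(\sigma)|\le At.
\end{equation}
On $[0,\infty)$, we have $1-e^{-r}\le r$ and the function $e^r-1$ is superadditive. The mass removed and the mass added therefore satisfy
\begin{equation}\label{eq:Epm}
E^-(t):=\sum_i\Big(\frac1N-m_i\Big)_+\le\frac{At}N,\qquad
E^+(t):=\sum_i\Big(m_i-\frac1N\Big)_+\le\frac{e^{At}-1}N.
\end{equation}
These quantities drive the unweighted mean $c:=\frac1N\sum_ix_i$. Indeed, since $\phi$ is odd,
\begin{equation}\label{eq:c}
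\dot c=\sum_j\Big(m_j-\frac1N\Big)F_j,\qquad F_j:=\frac1N\sum_i\phi(x_j-x_i).
\end{equation}

To compare different values of $N$, we label the agents by their initial opinions. A \emph{weight path} is a measurable family $(\rho_t)_{t\ge0}$ of nonnegative measures on $S$ whose mass $|\rho_t|$ is locally bounded. Its \emph{flow} $X$ and its \emph{intrinsic time} $s$ are defined by
\begin{equation}\label{eq:flow}
X_t(y)=y+\int_0^t\!\int_S\phi\big(X_\sigma(z)-X_\sigma(y)\big)\,d\rho_\sigma(z)\,d\sigma\quad(y\in S),
\qquad s(t)=\int_0^t|\rho_\sigma|\,d\sigma.
\end{equation}
For $K\ge1$, let $\Q_K$ be the set of paths with $1/K\le|\rho_t|\le K$. We write $\rho^n\wto\rho$ if the measures $d\rho^n_t\,dt$ converge to $d\rho_t\,dt$ against continuous functions with compact support. By weak compactness and disintegration, $\Q_K$ is sequentially compact. The first part of the next proposition adapts the contraction estimate of \cite{MPP}.

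\begin{prop}\label{prop:flow}
\begin{enumerate}
\item[(i)] Equation \eqref{eq:flow} has a unique continuous solution. The sets $\conv X_t(S)$ are nonincreasing, and their diameter satisfies
$$D(t)\le\min\big\{D_0e^{-a_-s(t)},\ C_0e^{-\lambda s(t)}\big\},$$
where $C_0$ depends only on $a$ and $D_0$. If $s(\infty)=\infty$, they shrink to a point, denoted by $\Phi(\rho)$.
\item[(ii)] If $\rho^n\wto\rho$ in $\Q_K$, the flows converge uniformly on $[0,T]\times S$ for all $T$, and $\Phi(\rho^n)\to\Phi(\rho)$.
\end{enumerate}
\end{prop}

\begin{proof}
We may take $a$ constant on $[D_0,\infty)$, since we will see that $D(t)\le D_0$. Then $\phi$ has a global Lipschitz constant $L$. Picard iteration in $C(S,\R^d)$ gives existence and uniqueness, and Gronwall's lemma gives
\begin{equation}\label{eq:bilip}
e^{-Ls(t)}\|y-z\|\le\|X_t(y)-X_t(z)\|\le e^{Ls(t)}\|y-z\|.
\end{equation}
Fix a unit vector $\n$. Let $h_+(t)$ and $h_-(t)$ be the maximum and minimum of $f_t:=\langle\n,X_t\rangle$ on $S$, and let $\alpha(t):=\min_{[0,D(t)]}a$. For almost every $t$, the derivative of $h_\pm$ equals $\partial_tf_t$ at a point where the extremum is attained. Hence
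$$
\dot h_+\le\alpha\int(f_t-h_+)\,d\rho_t\le0,\qquad \dot h_-\ge\alpha\int(f_t-h_-)\,d\rho_t\ge0.
$$
So the convex hulls are nested. Subtracting, integrating and maximizing over $\n$, we get $D(t)\le D_0\exp(-\int_0^t\alpha|\rho_\sigma|\,d\sigma)$. The first bound follows from $\alpha\ge a_-$. The second then follows from $\alpha\ge\lambda-\Lip(a)D_0e^{-a_-s}$.

In (ii), the flows $X^n$ are equi-Lipschitz on $[0,T]\times S$. Any uniform limit solves \eqref{eq:flow} for $\rho$, because the integrands converge uniformly and the masses are bounded. Uniqueness gives the convergence of the flows. We conclude with the bound $\|\Phi(\rho^n)-X^n_T(y)\|\le D_0e^{-a_-T/K}$, which also holds for $\rho$.
\end{proof}

System \eqref{eq:syst} corresponds to $\rho_t=\sum_im_i(t)\delta_{y_i}$, with $x_i(t)=X_t(y_i)$. For large $N$ the $y_i$ are not all equal, so by \eqref{eq:bilip} consensus occurs if and only if $s(\infty)=\infty$. We will use two further properties of $\Phi$.
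\begin{itemize}
\item If $|\rho_t|$ is locally bounded away from zero and $s(\infty)=\infty$, the \emph{normalized path} $p_{s(t)}:=\rho_t/|\rho_t|$ belongs to $\Q_1$, and $\Phi(p)=\Phi(\rho)$ by a change of variable in \eqref{eq:flow}.
\item If $\rho_t$ equals a fixed probability measure $\nu$ for $t\ge T$, then $\int X_t\,d\nu$ is constant for $t\ge T$, since $\phi$ is odd. Therefore
\begin{equation}\label{eq:frozen}
\Phi(\rho)=\int X_T\,d\nu.
\end{equation}
\end{itemize}

We denote by $Y_t$ the \emph{free flow}, associated with $\rho\equiv\mu$, and we set $\Omega_t:=\conv Y_t(S)$. These sets shrink to $\by$, and $\int Y_t\,d\mu=\by$. Applying Proposition~\ref{prop:flow}(ii) to the weights frozen at a time $T_N$, we obtain for any bounded sequence $T_N$ and any sequence of controls:
\begin{equation}\label{eq:free}
\sup_{t\le T_N}\sum_i\Big|m_i(t)-\frac1N\Big|\to0
\quad\Longrightarrow\quad
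\sup_{t\le T_N}\max_i\|x_i(t)-Y_t(y_i)\|\to0.
\end{equation}

\section{Large populations with mass conservation}

When the total mass is conserved we have $E^+=E^-$, so the linear bound in \eqref{eq:Epm} applies to both. This fixes the size of the reachable set.

\begin{prop}\label{prop:size}
For all $A>0$ and $x\in R_N^M(A)$,
$$\|x-\by_N\|\le\frac{2a_+D_0}{a_-^2}\,\frac AN.$$
Conversely, there is $c_1>0$ such that, for large $N$ and all $0<A\le N$, some $x\in R_N^M(A)$ satisfies $\|x-\by_N\|\ge c_1A/N$.
\end{prop}

\begin{proof}
By \eqref{eq:Epm}, \eqref{eq:c} and Proposition~\ref{prop:flow}, $\|\dot c\|\le\frac{2At}Na_+D_0e^{-a_-t}$. Integration gives the upper bound.

Choose $z_\pm\in S$ with $z_+-z_-=D_0\n$ and $\|\n\|=1$. By \eqref{eq:balls}, we can select $n\ge c_2N$ agents in each of the balls $B(z_\pm,D_0/8)$, with $c_2>0$. Let $t_0:=\min\{1,1/(8a_+)\}$. Give the two groups the weights $\frac1N\big(1\pm\frac A{2N}\min\{t,t_0\}\big)$ and leave the other weights unchanged. Mass is conserved and $|u_i|\le A/N$. Up to time $t_0$ no agent moves by more than $D_0/8$, so the groups remain $D_0/2$ apart in the direction $\n$. The barycenter $\bx=\sum_im_ix_i$ satisfies $\dot\bx=\sum_i\dot m_ix_i$. Thus $\langle\n,\bx(t_0)-\by_N\rangle\ge c_2t_0D_0A/(4N)$, and the consensus point is $\bx(t_0)$ by \eqref{eq:frozen}.
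\end{proof}

The relevant budgets are thus proportional to $N$. We now describe the limit controls.

\begin{definition}
For $\beta>0$, $\Eb$ is the set of paths $p\in\Q_1$ for which there is a nondecreasing family $(g_t)_{t\ge0}$ in $L^1(\mu)$ such that
$$
g_0=0,\qquad\int(g_{t'}-g_t)\,d\mu\le\beta(t'-t)\ \text{ for }t\le t',\qquad p_t\ge e^{-g_t}\mu\ \text{ for a.e. }t.
$$
\end{definition}

The function $g_t$ measures how much each opinion has been discredited. No condition is placed on the location of the freed mass $p_t-e^{-g_t}\mu$, or on its regularity in time.

\begin{theorem}\label{th:cons}
Under Hypotheses~\ref{hyp:a} and~\ref{hyp:mu}, if $A_N/N\to\beta\in(0,\infty)$, then $R_N^M(A_N)\to\Phi(\Eb)$.
\end{theorem}

\begin{proof}
\emph{Property (a).} Take controls in $U_1^{A_N}\cap U_M$, with weight paths $p^N\in\Q_1$, and define
$$G^N_t:=\frac1N\sum_i\Big(\int_0^t|u_i|\Big)\delta_{y_i}.$$
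For $t\le t'$, the measure $G^N_{t'}-G^N_t$ is nonnegative and has mass at most $(t'-t)A_N/N$. By compactness of $\Q_1$ and Ascoli's theorem, along a subsequence $p^N\wto p$ and $G^N_t$ converges weakly to some $G_t$ for every $t$. Let $g_t$ be the density of the part of $G_t$ that is absolutely continuous with respect to $\mu$. The family $(g_t)$ is nondecreasing and satisfies the first two conditions of the definition.

The tangent inequality $e^{-g}\ge e^{-r}(1+r-g)$ gives $p_t^N\ge e^{-r}\big((1+r)\mu_N-G_t^N\big)$ for all $r\in\R$. In the limit, for almost every $t$ and all rational $r$,
$$p_t\ge e^{-r}\big((1+r)\mu-G_t\big).$$
Taking absolutely continuous parts, and then the supremum of the densities over $r$, we get $p_t\ge e^{-g_t}\mu$. Hence $p\in\Eb$, and $\Phi(p^N)\to\Phi(p)$ by Proposition~\ref{prop:flow}.

\emph{Property (b).} Let $p\in\Eb$ and $\delta\in(0,1)$. We first regularize $p$. Take a maximal family $z_1,\dots,z_n\in S$ with mutual distances at least $\delta$. By compactness there is $r<\delta$ such that the open balls $B(z_k,r)$ cover $S$ and have $\mu$-negligible boundaries. The cells
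$$S_k:=\big(S\cap B(z_k,r)\big)\setminus\bigcup_{j<k}B(z_j,r)$$
form a partition of $S$. Each $S_k$ contains a neighborhood of $z_k$ in $S$, so $M_k:=\mu(S_k)>0$.

Set $p_t=\mu$ and $g_t=0$ for $t<0$. Let $\chi$ be a smooth probability density supported in $[0,\delta]$, and define, with convolution in time,
$$
\pi_k:=(1-\delta)\,\chi*p_{\cdot}(S_k)+\delta M_k,\qquad
\bar g_k:=\frac{1-\delta}{M_k}\,\chi*\!\int_{S_k}g_{\cdot}\,d\mu,\qquad
f_k:=\pi_k-M_ke^{-\bar g_k}.
$$
Jensen's inequality gives $f_k\ge0$. The functions $f_k$ and $1-e^{-\bar g_k}$ vanish for $t\le0$ and have bounded second derivatives on $\R$. Moreover,
$$
\bar g_k'\ge0,\qquad\sum_kM_k\bar g_k'\le(1-\delta)\beta,\qquad\sum_kf_k=\sum_kM_k(1-e^{-\bar g_k}).
$$
The path $p^\delta:=\sum_k\big(e^{-\bar g_k}\mu|_{S_k}+f_k\delta_{z_k}\big)$ gives the mass $\pi_k$ to the cell $S_k$, whose diameter is at most $2\delta$. Therefore $p^\delta\wto p$ in $\Q_1$ as $\delta\to0$, and it suffices to approach $\Phi(p^\delta)$ for fixed $\delta$.

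In each cell choose an agent $i_k$ with $y_{i_k}\to z_k$. Let $n_k$ be the number of other agents in the cell, so that $n_k/N\to M_k$ and $\vartheta_N:=\min_kn_k/(NM_k)\to1$. Give each of these $n_k$ agents the weight $e^{-\bar g_k}/N$, and set
$$
m_{i_k}=\frac1N+f_k^N,\qquad f_k^N:=\vartheta_Nf_k+\Big(\frac{n_k}N-\vartheta_NM_k\Big)(1-e^{-\bar g_k})\ge0.
$$
Since $\sum_kf_k^N=\sum_k\frac{n_k}N(1-e^{-\bar g_k})$, the total mass is conserved. We have $|(f_k^N)''|\le C$ on $\R$, with $C$ independent of $N$. As $f_k^N\ge0$, Taylor's formula gives the classical Glaeser inequality $|(f_k^N)'|^2\le2Cf_k^N$. Thus
$$
|u_{i_k}|\le\frac{\sqrt{2Cf_k^N}}{1/N+f_k^N}\le\sqrt{CN/2}.
$$
Altogether $\sum_i|u_i|\le(1+o(1))(1-\delta)\beta N+O(\sqrt N)$ uniformly in time, which is at most $A_N$ for large $N$. The corresponding weight paths converge to $p^\delta$, and Proposition~\ref{prop:flow} concludes the proof.
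\end{proof}

\begin{remark}
Paths in $\Eb$ may have atoms at all positive times even if $\mu$ has none. A transport equation whose source has a bounded growth rate cannot produce this behavior.
\end{remark}

\section{Large populations with mass variation}

We now drop the constraint $u\in U_M$. By spending the whole budget on one agent, the controller raises its weight from $1/N$ to $1$ in time $\tau=(\ln N)/A$. Further changes of this weight by bounded factors cost little in comparison. This suggests limit paths of the form
\begin{equation}\label{eq:elem}
\rho_t=\mu+\sum_{k=1}^nv_k(t)\delta_{z_k},\qquad v_k\ge0,\qquad v_k(t)=0\ \text{ for }t<k\tau.
\end{equation}
The $v_k$ obey no upper bound and may concentrate in time. As is usual for impulsive controls \cite{BR}, we recover compactness by a change of time, which here is the intrinsic time.

\begin{definition}
For $\tau>0$, $\Lt$ is the set of paths
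$$p_s=w_0(s)\mu+\sum_{k\ge1}w_k(s)\delta_{z_k},$$
where $z_k\in S$, the $w_k$ are nonnegative measurable functions with $\sum_{k\ge0}w_k=1$, and for each $k\ge1$,
$$w_k(s)=0\quad\text{for a.e. $s$ such that}\quad t(s):=\int_0^sw_0<k\tau.$$
\end{definition}

Here $t(s)$ is the physical time, and the $k$-th leader becomes available when it reaches $k\tau$.

\begin{theorem}\label{th:var}
Under Hypotheses~\ref{hyp:a} and~\ref{hyp:mu}, if $(\ln N)/A_N\to\tau\in(0,\infty)$, then $R_N(A_N)\to\Phi(\Lt)$.
\end{theorem}

\begin{proof}
\emph{Property (a).} Take controls in $U_1^{A_N}$ that lead to consensus, with weight paths $\rho^N$ and normalized paths $p^N$. Let $\eps_N:=(\ln N)^{-2}$. We say that an agent is \emph{recruited} when its weight first reaches $\eps_N$. Order the agents $i_1,i_2,\dots$ by their recruitment times $t^N_1\le t^N_2\le\dots$, which may be infinite. By \eqref{eq:budget},
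$$k\ln(N\eps_N)\le A_Nt_k^N.$$
Hence $\liminf_Nt_k^N\ge k\tau$, and the number of agents recruited before any given time is bounded independently of $N$.

An agent not yet recruited satisfies $|m_i-1/N|\le\max\{m_i,1/N\}|\ell_i|\le\eps_N|\ell_i|$. These deviations sum to at most $\eps_NA_Nt$, which tends to zero. So, in total variation and locally uniformly in $t$,
\begin{equation}\label{eq:decomp}
\rho^N_t=\mu_N+\sum_{k:\,t_k^N\le t}m_{i_k}(t)\,\delta_{y_{i_k}}+o(1).
\end{equation}

Let $t^N(s)$ be the inverse of the intrinsic time, and set
$$
w_0^N(s):=\frac1{|m(t^N(s))|},\qquad w_k^N(s):=w_0^N(s)\,m_{i_k}(t^N(s))\,\mathbf 1_{\{t^N(s)\ge t_k^N\}}.
$$
Given $T$, \eqref{eq:Epm} shows that $|m|\ge1/2$ on $[0,2T]$ for large $N$. Thus for $s\le T$ we have $t^N(s)\le2T$ and $0\le w_k^N\le2$, and only boundedly many $w_k^N$ are nonzero. By diagonal extraction, we may assume that for each $k$, $y_{i_k}\to z_k$ and $w_k^N\to w_k$ weakly-$*$ in $L^\infty$ of every bounded interval. By \eqref{eq:decomp}, $p^N\wto p:=w_0\mu+\sum_kw_k\delta_{z_k}$, and in particular $\sum_kw_k=1$.

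We also have $t^N(s)=\int_0^sw_0^N\to t(s)$. If $t(s)<k\tau$, then $w_k^N$ vanishes on $[0,s]$ for large $N$, and so does $w_k$. Therefore $p\in\Lt$, and the consensus points $\Phi(p^N)$ converge to $\Phi(p)$.

\emph{Property (b).} Let $p\in\Lt$ and $\eps\in(0,1)$. Set $p^\eps_s:=(1-\eps)p_{s-\eps}+\eps\mu$ for $\eps\le s\le1/\eps$, and $p_s^\eps:=\mu$ otherwise. Then $p^\eps\wto p$ as $\eps\to0$. Since $t(s)\le s$, the path $p^\eps$ has finitely many leaders. Its coefficients and its physical time satisfy
$$w_0^\eps\ge\eps,\qquad t^\eps(s)\ge\eps+t(s-\eps)\ \text{ for }s\ge\eps.$$
So $p^\eps$ is the normalization of a path \eqref{eq:elem} in which $v_k(t^\eps(s))=w_k^\eps(s)/w_0^\eps(s)$. Each $v_k$ is bounded and has compact support in $[k\tau+\eps,\infty)$. After mollifying the $v_k$ and using Proposition~\ref{prop:flow}(ii), it suffices to approach $\Phi(\rho)$ for a path \eqref{eq:elem} with $v_k\in C_c^\infty((k\tau,\infty))$.

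By \eqref{eq:balls} there are distinct agents $i_1,\dots,i_n$ with $y_{i_k}\to z_k$. Define
$$
\eta_N:=(\ln N)^{-1/2},\qquad B_N:=\frac1{\eta_N}\sum_k\|v_k'\|_\infty=o(A_N),\qquad\tau_N:=\frac{\ln(N\eta_N)}{A_N-B_N}\to\tau.
$$
Leave agent $i_k$ alone until time $(k-1)\tau_N$. Then apply $u_{i_k}=A_N-B_N$ until time $k\tau_N$, when its weight is $\eta_N$. From then on let $m_{i_k}=\eta_N+v_k$. This is consistent for large $N$, because $v_k$ vanishes on $[0,k\tau_N]$. All other controls are zero.

At each time at most one agent is being raised, and those already raised use at most $B_N$ in total. Hence $u\in U_1^{A_N}$. The weight paths converge to $\rho$ in some $\Q_K$, so their consensus points converge to $\Phi(\rho)$.
\end{proof}

The limit set can be located using the uncontrolled dynamics alone.

\begin{prop}\label{prop:hull}
For all $\tau>0$, $\ \Omega_{d\tau}\subset\Phi(\Lt)\subset\Omega_\tau$ and $\conv\Phi(\Lt)=\Omega_\tau$. In particular, $\Phi(\Lt)=\Omega_\tau$ when $d=1$.
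\end{prop}

\begin{proof}
Every path of $\Lt$ equals $\mu$ on $[0,\tau)$, so $\Phi(\Lt)\subset\Omega_\tau$. Now consider the path equal to $\mu$ until time $n\tau$, and to a fixed convex combination of $\mu,\delta_{z_1},\dots,\delta_{z_n}$ afterwards. It belongs to $\Lt$, and \eqref{eq:frozen} gives
$$\conv\{\by,Y_{n\tau}(z_1),\dots,Y_{n\tau}(z_n)\}\subset\Phi(\Lt).$$
With $n=1$ we get $Y_\tau(S)\subset\Phi(\Lt)$, which identifies the convex hull. Finally, every point of $\Omega_{d\tau}$ lies on a segment from $\by$ to a boundary point of $\Omega_{d\tau}$. By Carath\'eodory's theorem in a supporting hyperplane, this boundary point is a convex combination of $d$ points of $Y_{d\tau}(S)$. Taking $n=d$ gives the first inclusion.
\end{proof}

We can now state the price of mass conservation for a given target. We say that the budgets $(A_N)$ \emph{reach} $x^*$ if the distance from $x^*$ to the reachable set tends to zero.

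\begin{theorem}\label{th:price}
Assume Hypotheses~\ref{hyp:a} and~\ref{hyp:mu}. Let $x^*\ne\by$ be an interior point of $\Omega_0$, and let $t^*:=\sup\{t\;|\;x^*\in\Omega_t\}$. There exist
$$\beta^*\in(0,\infty)\qquad\text{and}\qquad\gamma^*\in\Big[\frac1{t^*},\frac d{t^*}\Big]\subset(0,\infty)$$
with the following properties.
\begin{enumerate}
\item[(i)] With mass conservation, $x^*$ is reached if $\liminf A_N/N>\beta^*$, and is not reached if $\limsup A_N/N<\beta^*$.
\item[(ii)] With mass variation, $x^*$ is reached if $\liminf A_N/\ln N>\gamma^*$, and is not reached if $\limsup A_N/\ln N<\gamma^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta^*:=\inf\{\beta\;|\;x^*\in\Phi(\Eb)\}$ and $\gamma^*:=\inf\{1/\tau\;|\;x^*\in\Phi(\Lt)\}$. The reachable sets increase with the budget, so (i) and (ii) follow from Theorems~\ref{th:cons} and~\ref{th:var}. The convex sets $\Omega_t$ vary continuously and shrink to $\by$, so $0<t^*<\infty$. Proposition~\ref{prop:hull} gives the bounds on $\gamma^*$, and Proposition~\ref{prop:size} gives $\beta^*>0$.

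It remains to show that $\beta^*<\infty$. Take a simplex $\Delta\subset\Omega_0$ with $x^*$ in its interior. Its vertices are means of probability measures on $S$. Affine interpolation gives probability measures $\nu_x$ with mean $x$, for $x\in\Delta$. The path $e^{-\beta t}\mu+(1-e^{-\beta t})\nu_x$ lies in $\Eb$, and we call $\Psi_\beta(x)$ its consensus point. By Proposition~\ref{prop:flow} and \eqref{eq:frozen}, $\Psi_\beta$ is continuous and tends to the identity uniformly on $\Delta$ as $\beta\to\infty$. For large $\beta$, the map $x\mapsto x^*+x-\Psi_\beta(x)$ sends $\Delta$ into itself. Brouwer's theorem provides a fixed point, at which $\Psi_\beta(x)=x^*$.
\end{proof}

We end this section with the feedback strategy of \cite{PP}. Let $\bx:=\sum_im_ix_i/|m|$. Then
$$
\frac d{dt}\|\bx-x^*\|^2=\frac2{|m|}\sum_im_ib_iu_i,\qquad b_i:=\langle\bx-x^*,x_i-\bx\rangle.
$$
A \emph{steepest descent control} minimizes this expression under $\sum_i|u_i|\le A$ at almost every time. Unless all $b_i$ vanish, it acts only on agents that maximize $m_i|b_i|$, with the sign of $-b_i$. The mass is allowed to vary, yet this strategy may spend its whole budget lowering the weights of opponents.

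\begin{prop}\label{prop:greedy}
Let $b(t,y):=\langle\by-x^*,Y_t(y)-\by\rangle$ and $b_\pm(t):=\max_{y\in S}(\pm b(t,y))$. Assume that
\begin{equation}\label{eq:asym}
b_+(t)>b_-(t)\qquad\text{for all }t\ge0.
\end{equation}
If $A_N=o(N)$, then every sequence of steepest descent controls gives $\sup_{t\ge0}\|\bx(t)-\by\|\to0$.
\end{prop}

\begin{proof}
Fix $T>0$. Note that $b_-\ge0$, since $b(t,\cdot)$ has $\mu$-mean zero. By compactness there is $\eps\in(0,1)$ such that
\begin{equation}\label{eq:gap}
(1-\eps)(b_+-2\eps)>(1+\eps)(b_-+\eps)\qquad\text{on }[0,T].
\end{equation}
Let $[0,T_N]$ be the largest initial subinterval of $[0,T]$ on which all weights are at most $2/N$. On it, \eqref{eq:budget} gives $\sum_i|m_i-1/N|\le2A_NT/N\to0$. By \eqref{eq:free}, $\bx\to\by$ uniformly on $[0,T_N]$, and $|b_i(t)-b(t,y_i)|\le\eps$ there for all $i$ when $N$ is large.

By \eqref{eq:balls} and the uniform continuity of $b$, at each $t\le T_N$ a fixed positive fraction of the agents satisfy $b(t,y_i)\ge b_+(t)-\eps$. Only $o(N)$ agents have $m_i<(1-\eps)/N$. Hence $\max_im_ib_i\ge(1-\eps)(b_+-2\eps)/N$. By \eqref{eq:gap}, no agent with $b_i\le0$ and $m_i\le(1+\eps)/N$ maximizes $m_i|b_i|$. So $u_i\le0$ as long as $m_i\le(1+\eps)/N$. All weights are therefore nonincreasing on $[0,T_N]$, and $T_N=T$.

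For $t\ge T$, $\bx(t)$ lies in the convex hull of the $x_i(T)$, hence within $D_0e^{-a_-T}+o(1)$ of $\by$. Since $T$ is arbitrary, the result follows.
\end{proof}

\begin{remark}
Condition \eqref{eq:asym} says that the free population extends farther from its mean on the side opposite to the target. For constant $a$ we have $Y_t(y)-\by=e^{-\lambda t}(y-\by)$, so it only needs to be checked at $t=0$. For any $a$, it holds if $\mu$ consists of two atoms of unequal masses and $x^*$ lies strictly between $\by$ and the heavier atom.
\end{remark}

\section{Control with small budgets}

We still allow the mass to vary, and now take $A_N=o(\ln N)$. No weight can become macroscopic before the population is close to consensus, so the relevant object is the asymptotic profile of the free flow.

\begin{prop}\label{prop:Z}
There is a constant $C$, depending only on $a$ and $D_0$, such that for every weight path and all $y,z\in S$, the vector $W(t):=e^{\lambda s(t)}(X_t(y)-X_t(z))$ satisfies
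\begin{equation}\label{eq:W}
\|W(t')-W(t)\|\le Ce^{-\lambda s(t)}\qquad\text{for }t\le t'.
\end{equation}
The limit $Z(y):=\lim_{t\to\infty}e^{\lambda t}(Y_t(y)-\by)$ exists, with error at most $Ce^{-\lambda t}$, and $Z$ is bi-Lipschitz on $S$.
\end{prop}

\begin{proof}
On the ball of radius $r\le D_0$, the map $x\mapsto\phi(x)-\lambda x$ has Lipschitz constant at most $2r\Lip(a)$. By Proposition~\ref{prop:flow},
$$\|\dot W\|\le2\Lip(a)\,C_0\,\dot s\,e^{-\lambda s}\|W\|.$$
Thus $\|W\|$ stays between two positive constant multiples of $\|y-z\|$, and \eqref{eq:W} follows by integration. For the free flow, averaging over $z$ with respect to $\mu$ gives the statements on $Z$.
\end{proof}

For a locally bounded function $f\ge0$ on $[0,\infty)$, define
$$
J(f):=\int_0^\infty\lambda f(t)\,e^{-\lambda t-\lambda\int_0^tf}\,dt=\int_0^\infty\lambda e^{-\lambda t}\big(1-e^{-\lambda\int_0^tf}\big)\,dt,
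$$
where the equality is an integration by parts. The second form shows that
\begin{equation}\label{eq:J}
J\text{ is nondecreasing},\qquad J(2f)\le2J(f),\qquad J(f(\cdot-H))=e^{-\lambda H}J(f),
\end{equation}
for $H\ge0$ and $f$ extended by zero to negative times. We set
$$
f_N(t):=\frac{e^{A_Nt}-1}N,\qquad\kappa_N:=J(f_N),\qquad\Sigma:=\{rZ(y)\;|\;0\le r\le1,\ y\in S\}.
$$
By Proposition~\ref{prop:Z}, the star-shaped set $\Sigma$ is compact and not reduced to a point.

\begin{theorem}\label{th:small}
Assume Hypotheses~\ref{hyp:a} and~\ref{hyp:mu}.
\begin{enumerate}
\item[(i)] If $0<A<\lambda$ is fixed, then $\sup_{x\in R_N(A)}\|x-\by_N\|$ is of exact order $1/N$.
\item[(ii)] If $\lambda\le A_N=o(\ln N)$, then
$$\frac{R_N(A_N)-\by_N}{\kappa_N}\to\Sigma.$$
Moreover, with $\Gamma$ denoting Euler's function,
$$
\kappa_N\sim\frac{\ln N}N\ \text{ if }A_N\equiv\lambda,\qquad
\kappa_N\sim\Gamma\Big(1-\frac\lambda{A_N}\Big)\Big(\frac\lambda{A_NN}\Big)^{\lambda/A_N}\ \text{ if }\liminf A_N>\lambda.
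$$
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $x^*$ denotes the consensus point of an admissible control. By Proposition~\ref{prop:flow},
\begin{equation}\label{eq:tail}
\|F_j(t)\|\le a_+C_0e^{-\lambda s(t)},\qquad\|x^*-c(t)\|\le C_0e^{-\lambda s(t)}.
\end{equation}

In case (i), the lower bound comes from Proposition~\ref{prop:size}. For the upper bound let $T:=2(\ln N)/\lambda$. By \eqref{eq:Epm}, $s(t)\ge t-o(1)$ on $[0,T]$. Then \eqref{eq:c} and \eqref{eq:tail} give
$$\|x^*-\by_N\|\le\frac CN\int_0^\infty(e^{At}+At)e^{-\lambda t}\,dt+O(N^{-2})=O(1/N).$$
We prove (ii) in four steps.

\emph{Step 1: size of $\kappa_N$.} If $A_N\equiv\lambda$, the first form of $J$ gives
$$N\kappa_N=\int_0^\infty(1-e^{-\sigma})\exp\Big(-\frac{e^\sigma-1-\sigma}N\Big)d\sigma=\ln N+O(1).$$
Indeed, the integrand is within $e^{-\sigma}+e^\sigma/N$ of $1$ for $\sigma\le\ln N$, and is at most $\exp(-e^\sigma/(2N))$ afterwards when $N$ is large.

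If $\liminf A_N>\lambda$, put $\theta:=\lambda/A_N$ and substitute $v=\theta e^{A_Nt}/N$ in the second form:
$$
\kappa_N=\Big(\frac\theta N\Big)^\theta\int_{\theta/N}^\infty\theta v^{-1-\theta}\big(1-e^{-v(1-\zeta(Nv/\theta))}\big)\,dv,\qquad\zeta(r):=\frac{1+\ln r}r.
$$
We compare this integral with $\int_0^\infty\theta v^{-1-\theta}(1-e^{-v})\,dv=\Gamma(1-\theta)\ge1$. The range $v\le\theta/\sqrt N$ contributes $o(1)$ to both. On the remaining range $\zeta\to0$ uniformly, and by concavity the ratio of the integrands lies in $[1-\zeta,1]$. This proves the second equivalent.

Now take any sequence as in (ii), and let $t_N:=(\ln N)/A_N$, which tends to infinity. Since $f_N\ge1/2$ on $[t_N,\infty)$ and $J(1/2)=1/3$, \eqref{eq:J} gives $\kappa_N\ge e^{-\lambda t_N}/3$. Comparison with $A_N\equiv\lambda$ gives $N\kappa_N\to\infty$. It follows that, for every fixed $H\ge1$,
\begin{equation}\label{eq:negl}
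e^{-2\lambda t_N}=o(\kappa_N),\qquad e^{2HA_N}/N=o(\kappa_N).
\end{equation}
For the second relation, use $N\kappa_N\to\infty$ when $A_N\le2\lambda$. When $A_N>2\lambda$, use $\kappa_N\ge N^{-1/2}/3$ and $e^{2HA_N}=N^{o(1)}$.

\emph{Step 2: expansion of the consensus point.} Fix $H\ge1$. All estimates below are uniform in the control, and the constants in $O(e^{-\lambda H})$ do not depend on $H$. By \eqref{eq:Epm} and \eqref{eq:free}, the system converges to the free flow on $[0,2H]$, and $s(2H)\to2H$. Averaging \eqref{eq:W} over the agents, we obtain for large $N$ and all $t\ge2H$
$$e^{\lambda s(t)}(x_j(t)-c(t))=Z(y_j)+O(e^{-\lambda H}).$$
Since $F_j=\lambda(x_j-c)+O(D(t)^2)$, this yields
$$F_j(t)=\lambda e^{-\lambda s(t)}\big(Z(y_j)+O(e^{-\lambda H})\big)\qquad\text{for }t\ge2H.$$
Next, $\int_0^{2t_N}E^-\le2(\ln N)^2/(\lambda N)$, so that
\begin{equation}\label{eq:s}
s(t)=t+\int_0^tE^++o(1)\qquad\text{uniformly on }[0,2t_N].
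\end{equation}
We now integrate \eqref{eq:c}. By \eqref{eq:Epm}, \eqref{eq:tail} and \eqref{eq:negl}, the times $t\le2H$ and $t\ge2t_N$ contribute $o(\kappa_N)$. In between, the terms with $m_j<1/N$ contribute $O(A_N/N)=o(\kappa_N)$. With $E_j:=(m_j-1/N)_+$, we are left with
\begin{equation}\label{eq:exp}
x^*-\by_N=\sum_jr_j\big(Z(y_j)+O(e^{-\lambda H})\big)+o(\kappa_N),\qquad r_j:=\int_{2H}^{2t_N}\lambda E_je^{-\lambda s}\,dt.
\end{equation}
By \eqref{eq:s} and $E^+\le f_N$, we have $\sum_jr_j\le(1+o(1))J(E^+)\le(1+o(1))\kappa_N$.

\emph{Step 3: only one agent matters.} Say that agent $i$ \emph{leads} if $\ell_i(t)>A_N(t-H)$ for some $t\ge2H$. If two distinct agents led, at times $t\le t'$, then \eqref{eq:budget} would give $(t-H)+(t'-H)<t'$, that is $t<2H$. So at most one agent leads. Let $i$ be this agent, or any agent if none leads.

For $t\ge2H$ and $j\ne i$, we have $\ell_j(t)\le A_N(t-H)$, and the convexity of the exponential gives
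$$E_j(t)\le\frac{(\ell_j(t))_+}{A_N(t-H)}\,f_N(t-H).$$
Summing with \eqref{eq:budget}, we get $\tilde E(t):=\mathbf 1_{\{t\ge2H\}}\sum_{j\ne i}E_j(t)\le2f_N(t-H)$. Since $\tilde E\le E^+$, \eqref{eq:s} and \eqref{eq:J} imply
$$\sum_{j\ne i}r_j\le(1+o(1))J(\tilde E)\le(2+o(1))e^{-\lambda H}\kappa_N.$$
By \eqref{eq:exp}, the point $(x^*-\by_N)/\kappa_N$ is within $O(e^{-\lambda H})+o(1)$ of the segment $[0,Z(y_i)]\subset\Sigma$. As $H$ is arbitrary, the rescaled sets are bounded and satisfy property (a).

\emph{Step 4: one agent is enough.} Let $y\in S$ and $r\in[0,1]$. Choose an agent $i$ with $y_i\to y$, and act only on it, with a constant control in $[0,A_N]$. By continuity, this constant can be chosen so that $J(E_i)=r\kappa_N$. Here $s(t)=t+\int_0^tE_i$, so consensus is reached and
$$0\le J(E_i)-r_i\le2\lambda He^{2HA_N}/N+e^{-2\lambda t_N}=o(\kappa_N).$$
The control does not depend on $H$, so \eqref{eq:exp} gives $(x^*-\by_N)/\kappa_N\to rZ(y)$. This is property (b).
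\end{proof}

\begin{remark}
If the $y_i$ are independent samples of $\mu$, the uncontrolled consensus $\by_N$ fluctuates around $\by$ at the scale $N^{-1/2}$. A controller with a fixed budget can produce a displacement of larger order if and only if $A>2a(0)$. With mass conservation no fixed budget does so, by Proposition~\ref{prop:size}.
\end{remark}

\section{Explicit examples}

We now take $a\equiv\lambda$ and translate the opinions so that $\by=0$. For $p\in\Q_1$, differences of opinions decay like $e^{-\lambda s}$, and integrating \eqref{eq:flow} gives
\begin{equation}\label{eq:lin}
\Phi(p)=\int_0^\infty\lambda e^{-\lambda s}\int_Sz\,dp_s(z)\,ds.
\end{equation}

\begin{prop}\label{prop:explicit}
Let $a\equiv\lambda$ and $\by=0$.
\begin{enumerate}
\item[(i)] With $q:=e^{-\lambda\tau}$,
$$\Phi(\Lt)=\bigcup_{z_1,\dots,z_d\in S}\conv\{0,\,qz_1,\,q^2z_2,\dots,q^dz_d\}.$$
\item[(ii)] The set $\Phi(\Eb)$ is convex. For a unit vector $\n$, let $\omega(y):=\max_{z\in S}\langle\n,z-y\rangle$ and $\Lambda(r):=\int\ln_+(\omega/r)\,d\mu$. Then
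$$\max_{x\in\Phi(\Eb)}\langle\n,x\rangle=\int_0^\infty\mu(\{\omega>r\})\,e^{-\lambda\Lambda(r)/\beta}\,dr.$$
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $p\in\Lt$, \eqref{eq:lin} reads $\Phi(p)=\sum_{k\ge1}\alpha_kq^kz_k$ with $\alpha_k:=q^{-k}\int_0^\infty\lambda e^{-\lambda s}w_k\,ds$. Let $\sigma(s):=s-t(s)$, so that $\sigma'=\sum_{k\ge1}w_k$. Where $w_k>0$ we have $e^{-\lambda s}\le q^ke^{-\lambda\sigma(s)}$. Hence $\sum_k\alpha_k\le\int_0^\infty\lambda\sigma'e^{-\lambda\sigma}\,ds\le1$, and $\Phi(p)$ is a limit of points of the polytopes $\conv\{0,qz_1,\dots,q^nz_n\}$ with $n\ge d$.

By the Carath\'eodory argument of Proposition~\ref{prop:hull}, each such point is a convex combination of $0$ and of points $q^{k_j}z_{k_j}$ with $k_1<\dots<k_d$. Since $k_j\ge j$, we have $q^{k_j}z_{k_j}\in[0,q^jz_{k_j}]$. The union in the statement is compact, so it contains $\Phi(p)$.

Conversely, let $\alpha_1,\dots,\alpha_d\ge0$ have sum less than $1$. Define $\sigma_k\ge0$ by $e^{-\lambda(\sigma_1+\dots+\sigma_k)}=1-\alpha_1-\dots-\alpha_k$. For $k=1,\dots,d$ in turn, use $\mu$ during a time $\tau$ and then $\delta_{z_k}$ during a time $\sigma_k$. Use $\mu$ afterwards. This path lies in $\Lt$ and leads to $\sum_k\alpha_kq^kz_k$. We conclude because $\Phi(\Lt)$ is closed.

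(ii) The set $\Eb$ is convex by convexity of the exponential, and $\Phi$ is affine by \eqref{eq:lin}. If $\omega\equiv0$ on $S$, both sides of the formula vanish. Otherwise $\Lambda$ is a decreasing bijection from $(0,\max_S\omega]$ onto $[0,\infty)$, and we define $r(t)$ by $\Lambda(r(t))=\beta t$. For $g\ge0$ and $r>0$,
$$\omega e^{-g}+rg\ge\min\{\omega,r\}+r\ln_+(\omega/r),$$
with equality at $g=\ln_+(\omega/r)$. As $\int g_t\,d\mu\le\beta t$, every $p\in\Eb$ satisfies $\int\omega\,dp_t\ge\int\min\{\omega,r(t)\}\,d\mu$ for almost every $t$. Equality holds at all times if we take $g_t=\ln_+(\omega/r(t))$, which is admissible, and put the freed mass at a zero of $\omega$. Since $\by=0$, we have $\langle\n,y\rangle=\int\omega\,d\mu-\omega(y)$. The maximum is therefore
$$\int_0^\infty\lambda e^{-\lambda t}\int(\omega-r(t))_+\,d\mu\,dt=\int_0^\infty\lambda e^{-\lambda t}\int_{r(t)}^\infty\mu(\{\omega>r\})\,dr\,dt,$$
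and Fubini's theorem gives the formula.
\end{proof}

As a first example, take two camps on the line, $\mu=\frac23\delta_1+\frac13\delta_{-2}$, and a target $x^*\in(0,1)$. The two limit sets are intervals containing $0$, with right endpoints $3\beta/(3\beta+\lambda)$ and $e^{-\lambda\tau}$. The thresholds of Theorem~\ref{th:price} are
$$\beta^*=\frac{\lambda x^*}{3(1-x^*)},\qquad\gamma^*=\frac\lambda{\ln(1/x^*)}.$$
For $\lambda=1$ and $x^*=1/2$, the threshold budget is $N/3$ with conservation and $\log_2N$ without it. Condition \eqref{eq:asym} holds, so steepest descent leaves the barycenter asymptotically at $0$ for every budget $o(N)$.

As a second example, let $\mu$ be uniform on the vertices $z_0,\dots,z_d$ of a regular simplex centered at $0$, and let $x^*=\frac\eps d(z_1+\dots+z_d)$ with $0<\eps<1$. Then $t^*=\lambda^{-1}\ln(1/\eps)$. Any nonnegative combination of the vertices that equals $x^*$ involves all of $z_1,\dots,z_d$. By Proposition~\ref{prop:explicit}, $x^*\in\Phi(\Lt)$ if and only if
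$$\frac\eps d\sum_{k=1}^de^{k\lambda\tau}\le1.$$
For $d\ge2$ this is more restrictive than $x^*\in\Omega_\tau$, so the limit set is not convex. It also shows that $\gamma^*t^*\to d$ as $\eps\to0$. On the other hand, if $S$ is convex then $\Phi(\Lt)=\Omega_\tau$ and $\gamma^*t^*=1$. Neither bound on $\gamma^*$ in Theorem~\ref{th:price} can therefore be improved.

\section*{Conclusion}

For a fixed population and a large enough budget, sparse controls with and without mass conservation have the same approximate controllability property \cite{PP}. For large populations, under Hypotheses~\ref{hyp:a} and~\ref{hyp:mu}, they work at the scales $N$ and $\ln N$, and they lead to different limit problems. The first discredits part of the crowd and reallocates its weight. The second leaves the crowd untouched and promotes leaders one after another. Promoting a leader has almost no effect until its weight becomes macroscopic, which is why an instantaneous criterion can overlook it.

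Our limit theorems concern Hausdorff convergence. They give no rate, and do not describe the reachable set exactly for a given $N$. The proofs also rely on equal initial weights and on the positivity of $a$. With very unequal weights, each leader would have its own recruitment time, and the controller would have to weigh an agent's opinion against its existing influence. We leave this case open.

\end{document}
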